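# Exact statistical limits to the finite-order reconstruction of a high-dimensional normal covariance matrix from a spherically truncated sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palombi and Toti recover the covariance matrix $\Sigma$ of a centred normal vector from its truncation to a ball by a perturbative series stopped at order $n$, at the cost of a non-vanishing bias. We show that in high dimension an error of this kind is unavoidable, and we compute it. Let the dimension $v$ tend to infinity, let the spectrum of $\Sigma$ lie in a fixed interval $[a,b]\subset(0,\infty)$, and let the squared radius be $rv$ with $0<r<b$. Suppose that $M$ observations fall in the ball, where $v^{1-1/n}\ll M\ll v^{1-1/(n+1)}$ for a fixed $n\ge1$. Then the minimax absolute error for an entry of $\Sigma$ tends to $(b-a)q^n/2$, with an explicit $q\in(0,1)$. An explicit estimator of order $n$ attains this limit. The worst-case error of the perturbative series at the same order is asymptotically more than $2\cdot4^n$ times larger, even with exact input. We obtain a second exact limit for the mean eigenvalue. In this setting, either quantity can be estimated uniformly consistently if and only if $M\ge v^{1-o(1)}$, whereas without truncation $M\to\infty$ suffices.

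## 1. Introduction

Normal populations cut off by ellipsoids have been studied since the work of Tallis [1]. When the cut is a ball and the population is anisotropic, its effect on the covariance matrix can no longer be undone by a scalar factor. This inverse problem was posed by Palombi, Toti and Filippini in ref. [2]. Let $X$ have the law $\mathcal N_v(0,\Sigma)$ conditioned on $\mathcal B_v(\rho)=\{x:|x|^2\le\rho\}$, and let $\alpha$ be the probability of the ball. The matrix $S=\mathbb E[XX^{\mathsf T}]$ is diagonal in any eigenbasis of $\Sigma$, and its eigenvalues $\mu$ are the image of the eigenvalues $\lambda$ of $\Sigma$ under an injective map $\tau_\rho$.

In ref. [3], Palombi and Toti expand
$$\lambda(\epsilon)=\tau_\rho^{-1}\big(\bar\mu\mathbf 1+\epsilon(\mu-\bar\mu\mathbf 1)\big),\qquad \bar\mu=\frac1v\sum_k\mu_k, \tag{1.1}$$
in powers of $\epsilon$, stop at order $n\le4$ and set $\epsilon=1$. They recommend the method for strong truncation, large $v$ and small samples. Their simulations suggest that the order trades bias against variance, so that some finite order may be best for a given sample.

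We ask how much better any method can do under those conditions. Fix $0<a<b$ and $0<r<b$, and set
$$\rho=rv,\qquad \mathcal C_v=\{\Sigma:\ aI\preceq\Sigma\preceq bI\}.$$
The data are $M$ independent copies $X^{(1)},\dots,X^{(M)}$ of $X$. As in ref. [3], $M$ counts the observations inside the ball. The minimax risks for an entry and for the mean eigenvalue are
$$\mathcal R_{\rm ent}=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal C_v}\max_{i,j}\mathbb E|\hat\Sigma_{ij}-\Sigma_{ij}|,\qquad 
\mathcal R_{\rm tr}=\inf_{\hat\ell}\sup_{\Sigma\in\mathcal C_v}\mathbb E\Big|\hat\ell-\frac{\operatorname{tr}\Sigma}{v}\Big|,$$
where the infima run over all estimators. Without truncation, the sample second moments would give errors at most $b\sqrt{2/M}$ and $b\sqrt{2/(Mv)}$.

Truncation changes this completely. For $t\ge0$ let
$$\kappa(t)=\frac{1+tb}{1+ta},\qquad q(t)=\frac{\sqrt{\kappa(t)}-1}{\sqrt{\kappa(t)}+1},\qquad t_*=\frac1r-\frac1b,$$
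and define the positive constants
$$\mathcal E_n=\frac{b-a}{2}\,q(t_*)^n,\qquad 
\mathcal L_n=\max_{\max(a,r)\le\ell\le b}\frac{(\ell-r)(\ell-a)(b-\ell)}{2\ell^2}\;q\Big(\frac1r-\frac1\ell\Big)^{n-1}.$$
We prove that, for fixed $n$ and $v\to\infty$,
$$\mathcal R_{\rm ent}\to\mathcal E_n\qquad\text{if }\ v^{1-1/n}\ll M\ll v^{1-1/(n+1)},\quad n\ge1, \tag{1.2}$$
$$\mathcal R_{\rm tr}\to\mathcal L_n\qquad\text{if }\ v^{1-2/n}\ll M\ll v^{1-2/(n+1)},\quad n\ge2. \tag{1.3}$$
Here $x\ll y$ means $x/y\to0$. Both risks are thus step functions of $\log M/\log v$.

The constant $\mathcal E_n$ is also the limiting worst-case error of the best polynomial of degree $n$ in the exact matrix $S$. Hence no estimator does better than the best formula of order four while $M\ll v^{4/5}$. The series (1.1) is one formula of order $n$, and its worst-case error asymptotically exceeds $\mathcal E_n$ by a factor of at least $2(1+\sqrt{\kappa(t_*)})^{2n}$.

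Estimation from truncated normal samples has been treated by likelihood methods in ref. [4], and by Stein identities in refs. [5, 6]. These works recover the whole distribution, either with $v$ fixed or with at least of the order of $v^2$ observations. We know of no earlier result for the above problems with $M\ll v$.

The closest work concerns untruncated data. Li, Nguyen and Woodruff [7] and Kong and Valiant [8] estimate the $n$th spectral moment from about $v^{1-2/n}$ observations, which is optimal when the spectrum is unrestricted. Kong and Valiant [9] combine similar statistics with polynomial approximation to estimate the noise level in regression, and find that error $\eta$ costs $v^{1-\Theta(1/\log(1/\eta))}$ observations. Our estimators follow their design. The duality between moment matching and polynomial approximation in lower bounds goes back at least to ref. [10]. Rotation-invariant priors were used for an entry of $\Sigma^{-1}$ in ref. [11], and moment-preserving paths of spectra appear in refs. [12, 13].

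Lower bounds for untruncated samples do not pass to our model. Indeed, the hypotheses that we construct are easy to tell apart before truncation. Our main tool is an exact formula for the derivative of the law of the Gram matrix along a moment-preserving path. It survives the conditioning and gives the sharp thresholds.

In sect. 2 we find the form of $\tau_\rho$ for large $v$. Sects. 3 and 4 contain the upper and lower bounds, and sect. 5 compares them with the series (1.1). Sect. 6 concludes. Two auxiliary statements are proved in Apps. A and B.

## 2. Building blocks in high dimension

Constants $C,c>0$ may depend on $a,b,r,n$ and on parameters fixed within a proof, but never on $v$, $M$ or $\Sigma$. Asymptotic statements are uniform over $\mathcal C_v$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

We use two standard facts. First, marginals of log-concave functions are log-concave [14]. Second, let $Y$ have the law $\mathcal N(0,\Gamma)$, with $0\prec\Gamma\preceq bI$, conditioned on a convex body. Then $Y$ is the image of a standard normal vector under a $\sqrt b$-Lipschitz map [15]. Consequently
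$$\operatorname{var}F(Y)\le b\,\mathbb E|\nabla F(Y)|^2,\qquad \mathbb P\big(|F(Y)-\mathbb EF(Y)|>y\big)\le2e^{-y^2/2b}, \tag{2.1}$$
for locally Lipschitz $F$ and for $1$-Lipschitz $F$ respectively. This applies to $X$ and also to the whole sample, since a product of balls is convex.

We first show that truncation shifts all the inverse eigenvalues by nearly the same amount. Log-concavity was applied to this model in ref. [16], and eq. (2.3) below is a Stein identity of the kind used in ref. [5].

**Proposition 2.1.** *Let $v\ge2$, $\rho>0$ and $\Sigma\succ0$ be arbitrary. Put $D=\rho-|X|^2$, $u=2/\mathbb ED$ and $h=2\partial_\rho\log\alpha$. Then $\operatorname{var}D\le(\mathbb ED)^2$ and*
$$0\le h\le\frac1{\mu_k}-\frac1{\lambda_k}\le u\quad\text{for all }k,\qquad (u-h)\sum_k\mu_k\le2+2\sqrt v. \tag{2.2}$$

*Proof.* Take $\Sigma$ diagonal. The set $\{(x,\rho):|x|^2\le\rho\}$ is convex, so $\alpha(\rho)$ is log-concave. Since $\mathbb P(D\ge y)=\alpha(\rho-y)/\alpha(\rho)$, we get
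$$\mathbb P(D\ge y+y')\le\mathbb P(D\ge y)\,\mathbb P(D\ge y').$$
Integration over $y,y'>0$ gives $\mathbb ED^2\le2(\mathbb ED)^2$, which is the variance bound. Log-concavity also makes $\alpha(\rho-y)/\alpha(\rho)$, and hence $\psi(\rho)=\mathbb ED$, nondecreasing in $\rho$.

Let $\alpha^{(k)}$ and $\psi^{(k)}$ be the same functions with the $k$th coordinate removed. The conditional mean $\mathbb E[D\,|\,X_k]=\psi^{(k)}(\rho-X_k^2)$ is nonincreasing in $X_k^2$, so $\operatorname{cov}(D,X_k^2)\le0$. The density of $X_k$ is proportional to $e^{-x^2/2\lambda_k}\alpha^{(k)}(\rho-x^2)$. For $\rho'>\rho$ the ratio $\alpha^{(k)}(\rho-x^2)/\alpha^{(k)}(\rho'-x^2)$ is nonincreasing in $x^2$, so $\partial_\rho\mu_k\ge0$.

The function $x_k(\rho-|x|^2)$ vanishes on the sphere. Integration by parts in $x_k$ therefore gives
$$\mathbb ED-2\mu_k=\mathbb E[DX_k^2]/\lambda_k. \tag{2.3}$$
We use this identity twice. Dividing by $\mathbb ED$, we obtain
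$$u\mu_k-\Big(1-\frac{\mu_k}{\lambda_k}\Big)=-\frac{\operatorname{cov}(D,X_k^2/\lambda_k)}{\mathbb ED}\ge0. \tag{2.4}$$
Multiplying by $\alpha$ and differentiating in $\rho$, we obtain $\alpha-2\partial_\rho(\alpha\mu_k)=\alpha\mu_k/\lambda_k$, that is,
$$\Big(1-\frac{\mu_k}{\lambda_k}\Big)-h\mu_k=2\partial_\rho\mu_k\ge0. \tag{2.5}$$
This proves the first part of eq. (2.2), and in particular $\mu_k\le\lambda_k$.

The sum of eq. (2.5) over $k$ equals $2\partial_\rho(\rho-\psi)\le2$. The sum of eq. (2.4) is at most the standard deviation of $\sum_kX_k^2/\lambda_k$. By eq. (2.1), applied to $\Sigma^{-1/2}X$ with constant $1$, this is at most $2\sqrt v$. Adding the two sums completes the proof. ∎

Accordingly, we introduce the mutually inverse functions
$$\phi_t(\lambda)=\frac{\lambda}{1+t\lambda},\qquad f_t(m)=\frac m{1-tm},$$
and the interval $I_t=\phi_t([a,b])$. Let $t_\Sigma$ be the smallest $t\ge0$ such that $v^{-1}\sum_k\phi_t(\lambda_k)\le r$. Since $\phi_{t_*}(b)=r$, we have $t_\Sigma\le t_*$.

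**Corollary 2.1.** *For $\Sigma\in\mathcal C_v$, $\rho=rv$ and $v$ large,*
$$|u-t_\Sigma|+\max_k|\mu_k-\phi_{t_\Sigma}(\lambda_k)|\le C/\sqrt v.$$

*Proof.* Let $\omega(t)=v^{-1}\sum_k\phi_t(\lambda_k)$. This function decreases, and $-\omega'\ge c$ on $[0,t_*+1]$. By eq. (2.2),
$$\omega(u)\le\bar\mu=r-\frac2{uv}\le\omega(h).$$
In particular $u\ge t_\Sigma$. Moreover $\bar\mu\ge\phi_1(a)$ if $u\le1$, and $\bar\mu\ge r-2/v$ otherwise. Thus $\bar\mu$ is bounded below, and $u-h\le C/\sqrt v$.

Suppose that $h>t_\Sigma+A/\sqrt v$, where $A^2>2/c$ is fixed and $v\ge A^2$. Then $u>A/\sqrt v$, and
$$r-\frac{2}{A\sqrt v}\le\bar\mu\le\omega(h)\le r-\frac{cA}{\sqrt v},$$
a contradiction. So both $h$ and $u$ lie within $C/\sqrt v$ of $t_\Sigma$. The claim follows from $\phi_u(\lambda_k)\le\mu_k\le\phi_h(\lambda_k)$ and $|\partial_t\phi_t|\le b^2$. ∎

To leading order, then, $\Sigma=f_{t_\Sigma}(S)$. The best polynomial approximation of a simple pole is classical and due to Chebyshev, see ref. [17]. We need it in the following form.

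**Proposition 2.2.** *For $n\ge1$ there are polynomials $P_{n,t}(m)=\sum_{j=0}^np_j(t)m^j$, with coefficients continuous in $t\ge0$, such that*
$$\max_{I_t}|f_t-P_{n,t}|=\tfrac12(b-a)\,q(t)^n.$$
*For $t>0$ there are points $\phi_t(b)=y_1>\dots>y_{n+2}=\phi_t(a)$ and weights $\sigma_k>0$, summing to one over odd $k$ and also over even $k$, such that*
$$\sum_k(-1)^{k-1}\sigma_ky_k^j=0\quad(0\le j\le n),\qquad\sum_k(-1)^{k-1}\sigma_kf_t(y_k)=(b-a)\,q(t)^n. \tag{2.6}$$

*Proof.* Write $q=q(t)$ and parametrize $I_t$ by
$$m=\tfrac12(1+\cos\vartheta)\,\phi_t(b)+\tfrac12(1-\cos\vartheta)\,\phi_t(a),\qquad 0\le\vartheta\le\pi.$$
With $\zeta=e^{i\vartheta}$ and $\beta(\zeta)=(\zeta-q)/(1-q\zeta)$, we have
$$f_t(m)=\frac{a+b}2+\frac{b-a}2\operatorname{Re}\beta(\zeta). \tag{2.7}$$
This is clear for $t=0$. For $t>0$, both sides are fractional linear in $\cos\vartheta$, agree at $\cos\vartheta=\pm1$, and have their pole at $(1+q^2)/2q=(\kappa+1)/(\kappa-1)$.

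Define $P_{n,t}$ by replacing $\beta(\zeta)$ in eq. (2.7) with $(1-q^n\zeta^n)\beta(\zeta)$, which is a real polynomial in $\zeta$ of degree at most $n$. Then
$$f_t-P_{n,t}=\tfrac12(b-a)\,q^n\operatorname{Re}[\zeta^n\beta(\zeta)].$$
The number $\zeta^n\beta(\zeta)$ has modulus one, and its argument increases from $0$ to $(n+1)\pi$. Let $y_k$ be the point where the argument is $(k-1)\pi$, and take $\sigma_k\propto\prod_{l\ne k}|y_k-y_l|^{-1}$.

The first part of eq. (2.6) holds because a divided difference of order $n+1$ annihilates polynomials of degree $n$. The case $j=0$ permits the stated normalization. The second part follows on subtracting $P_{n,t}$ from $f_t$. ∎

For the mean eigenvalue we need a variant in which the first moment is prescribed. It is proved in App. A.

**Proposition 2.3.** *Let $n\ge2$, $\ell\in[a,b]$, $\ell>r$ and $t=1/r-1/\ell$. Consider pairs of probability measures $\nu_\pm$ on $I_t$ that have mean $r$ and equal moments up to order $n$. Over these pairs,*
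$$\max\int f_t\,d(\nu_+-\nu_-)=\frac{(\ell-r)(\ell-a)(b-\ell)}{\ell^2}\,q(t)^{n-1}.$$

## 3. Estimators of order $n$

Following refs. [8, 9], we estimate $S^j$ without bias by $\hat S_0=I$ and
$$\hat S_j=\binom Mj^{-1}\sum_{i_1<\dots<i_j}X^{(i_1)}X^{(i_1)\mathsf T}\cdots X^{(i_j)}X^{(i_j)\mathsf T}.$$
The sum equals $\mathbf X^{\mathsf T}U^{j-1}\mathbf X$, where $\mathbf X$ is the $M\times v$ data matrix and $U$ is the strictly upper triangular part of $\mathbf X\mathbf X^{\mathsf T}$. The variance bounds in those references assume that $X$ is a linear image of a vector with independent coordinates, so we give a separate proof.

**Proposition 3.1.** *For $1\le j\le n\le M$ and all $k,l$,*
$$\operatorname{var}(\hat S_j)_{kl}\le C\sum_{p=1}^j\frac{v^{p-1}}{M^p},\qquad\operatorname{var}\frac{\operatorname{tr}\hat S_j}{v}\le C\sum_{p=1}^j\frac{v^{p-2}}{M^p}.$$

*Proof.* Substitute $X^{(i)}X^{(i)\mathsf T}=S+Z_i$ and expand. Then $\hat S_j-S^j$ is a nonnegative combination of the terms
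$$S^{e_0}Z_{i_1}S^{e_1}\cdots Z_{i_p}S^{e_p},\qquad 1\le p\le j,\quad i_1<\dots<i_p,\quad e_0+\dots+e_p=j-p. \tag{3.1}$$
The terms with a given index set have total weight $\binom{M-p}{j-p}/\binom Mj\le CM^{-p}$. Terms with different index sets are uncorrelated.

By eq. (2.1) and $S\preceq bI$, we have $\operatorname{var}(X^{\mathsf T}AX)\le4b^2\|A\|_F^2$ for every matrix $A$. So the covariance operator of $Z_i$ has norm at most $4b^2$. By independence, that of $Z_{i_1}\otimes\dots\otimes Z_{i_p}$ has norm at most $(4b^2)^p$.

An entry of the matrix (3.1) is a linear form in this tensor, with squared norm at most
$$\|S^{e_0}\|^2\,\|S^{e_p}\|^2\prod_{0<i<p}\|S^{e_i}\|_F^2\le Cv^{p-1}.$$
For the trace the corresponding bound is $Cv^p$. There are at most $M^p$ index sets of size $p$, and the result follows. ∎

We estimate $t_\Sigma$ and $\Sigma$ by
$$\hat t=\min\Big\{t_*,\ \frac2{\rho-\operatorname{tr}\hat S_1}\Big\},\qquad\hat\Sigma=\sum_{j=0}^np_j(\hat t)\,\hat S_j. \tag{3.2}$$

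**Proposition 3.2.** *Let $v\to\infty$.*

*(i) If $n\ge1$ and $M\gg v^{1-1/n}$, then $\limsup\mathcal R_{\rm ent}\le\mathcal E_n$, and the estimator (3.2) achieves this bound.*

*(ii) If $n\ge2$ and $M\gg v^{1-2/n}$, then $\limsup\mathcal R_{\rm tr}\le\mathcal L_n$.*

*Proof.* The quantity $\rho-\operatorname{tr}\hat S_1$ is the sample mean of $D$. By Proposition 2.1, its ratio to $\mathbb ED$ has variance at most $1/M$. Since $M\to\infty$, Corollary 2.1 gives $\mathbb E|\hat t-t_\Sigma|\to0$.

(i) With $t=t_\Sigma$, write
$$\hat\Sigma-\Sigma=\sum_jp_j(\hat t)(\hat S_j-S^j)+\big[P_{n,\hat t}(S)-P_{n,t}(\phi_t(\Sigma))\big]+(P_{n,t}-f_t)(\phi_t(\Sigma)).$$
Each entry of the first term tends to zero in $L^1$, by Proposition 3.1. So does the operator norm of the second term, by Corollary 2.1 and the uniform continuity of the $p_j$ on $[0,t_*]$. The third term has operator norm at most $\frac12(b-a)q(t)^n\le\mathcal E_n$, because $q$ is increasing.

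(ii) Let $\mathcal K$ be the set of pairs $(t,\pi)$ such that $0\le t\le t_*$, $\pi$ is a probability measure on $[a,b]$, and $t\,(\int\phi_t\,d\pi-r)=0$. This set is compact in the weak topology. The maps
$$J(t,\pi)=\Big(t,\int\phi_t\,d\pi,\dots,\int\phi_t^n\,d\pi\Big),\qquad L(t,\pi)=\int\lambda\,d\pi(\lambda)$$
are continuous on it.

If two points have the same $J$, their values of $L$ differ by at most $2\mathcal L_n$. For $t=0$ the values are equal, and for $t>0$ this is Proposition 2.3 with $\ell=f_t(r)$. By compactness, for each $\eta>0$ there is $\gamma>0$ such that $|J-J'|\le2\gamma$ implies $|L-L'|\le2\mathcal L_n+2\eta$.

Let $\pi_\Sigma$ be the spectral distribution of $\Sigma$, so that $(t_\Sigma,\pi_\Sigma)\in\mathcal K$. By Proposition 3.1 and Corollary 2.1, the vector
$$\hat J=(\hat t,\ \operatorname{tr}\hat S_1/v,\dots,\operatorname{tr}\hat S_n/v)$$
lies within $\gamma$ of $J(t_\Sigma,\pi_\Sigma)$ with probability tending to one. Let $\hat\ell$ be the midpoint of the extreme values of $L$ on $\{|J-\hat J|\le\gamma\}$, and let $\hat\ell=a$ if that set is empty. Its risk is at most $\mathcal L_n+\eta+o(1)$. ∎

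## 4. Lower bounds for all estimators

### 4.1 General structure of the argument

We use Le Cam's method. Suppose that a functional is constant on the support of each of two priors, and that its two values differ by $\Delta$. Let $d_{\rm TV}$ be the total variation distance between the resulting laws of the sample. Integrating the triangle inequality against the minimum of these laws shows that every estimator has maximal risk at least
$$\tfrac12\Delta\,(1-d_{\rm TV}). \tag{4.1}$$

Both constructions use the following setting. Assume $M\le v$ and fix $t\in(0,t_*]$. Take $m_1,\dots,m_v\in I_t$ with $|\sum_km_k-\rho|\le C$, and let $\Lambda=\operatorname{diag}(f_t(m_k))\in\mathcal C_v$. Then $t_\Lambda=t+O(1/v)$, so Corollary 2.1 gives
$$\mu_k/m_k=1+O(v^{-1/2}). \tag{4.2}$$

For a sample with parameter $\Lambda$, put
$$g_k=m_k^{-1/2}\big(X^{(1)}_k,\dots,X^{(M)}_k\big)^{\mathsf T}\in\mathbb R^M,\qquad G=\sum_km_kg_kg_k^{\mathsf T}.$$
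Thus $G$ is the Gram matrix of the sample. Let $\mathbb E_0$ refer to the law under which the $g_k$ are independent standard normal vectors. Since $1/\lambda_k=1/m_k-t$, the true expectation is
$$\mathbb E[\,\cdot\,]=\frac{\mathbb E_0[\,\cdot\ w(G)]}{\mathbb E_0\,w(G)},\qquad w(G)=\prod_{i=1}^Me^{tG_{ii}/2}\,\mathbf 1\{G_{ii}\le\rho\}. \tag{4.3}$$
The truncation enters only through a bounded function of $G$.

**Proposition 4.1.** *If $|c_k|\le1$ and $p\ge1$ is fixed, then*
$$\Big(\mathbb E\Big\|\sum_kc_k(g_kg_k^{\mathsf T}-I)\Big\|^p\Big)^{1/p}\le C\sqrt{Mv}.$$

*Proof.* Splitting the sum by sign, we may assume $c_k\ge0$. For a unit vector $\xi$, the function $F=(\sum_kc_k(\xi^{\mathsf T}g_k)^2)^{1/2}$ is $C$-Lipschitz in the sample. The observations are independent and centred, so eq. (4.2) gives $\mathbb EF^2=\sum_kc_k+O(\sqrt v)$.

By eq. (2.1), $(\mathbb EF)^2=\mathbb EF^2+O(1)$. Also by eq. (2.1), with probability at least $1-2e^{-cy^2}$,
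$$\Big|F^2-\sum_kc_k\Big|\le C(\sqrt v+y\sqrt v+y^2).$$
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Such a net exists with at most $9^M$ points. Taking $y=C\sqrt M+y'$, we bound the norm by $C(\sqrt{Mv}+y'\sqrt v+y'^2)$ with probability at least $1-2e^{-cy'^2}$. Integration in $y'$ finishes the proof. ∎

In both constructions there will be disjoint blocks $B_1,\dots,B_n$, each of $d\ge cv$ indices, on which $m_k=r$. We define
$$V_j=\frac1d\sum_{k\in B_j}(g_kg_k^{\mathsf T}-I),\qquad\Pi=V_1\cdots V_n,\qquad\delta=\sqrt{M/v}.$$
By Proposition 4.1 and Hölder's inequality, $\|V_j\|=O(\delta)$ and $\|\Pi\|=O(\delta^n)$ in every $L^p$.

Finally, for a small symmetric $M\times M$ matrix $\Theta$, let
$$R(m)=(I+m\Theta)^{-1},\qquad K=R(r)-I,\qquad x=(m-r)/r.$$
These matrices commute and satisfy
$$R(m)=R(r)+xKR(m),\qquad mR(m)=rR(r)+rxR(r)R(m).$$
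Iterating the first relation $n$ times gives
$$mR(m)=(\text{polynomial in $m$ of degree}\le n)+r\,x^{n+1}R(r)K^nR(m), \tag{4.4}$$
$$\Theta R(m)=(\text{polynomial in $m$ of degree}\le n-1)-\frac{x^n}{m}K^n\big(R(m)-I\big). \tag{4.5}$$
We write $x_k$ for the value of $x$ at $m_k$. Moment matching will remove the polynomial parts, and the small random matrix $\Pi$ will represent $K^n$.

### 4.2 A single entry

**Proposition 4.2.** *If $n\ge1$ and $M\ll v^{1-1/(n+1)}$, then $\liminf\mathcal R_{\rm ent}\ge\mathcal E_n$. The bound holds for $\Sigma_{11}$ alone, even if the estimator is told the spectrum of $\Sigma$, and hence $\alpha$.*

*Proof.* Take $t=t_*$, and take $y_k,\sigma_k$ from Proposition 2.2, so that $y_1=r$. Let $m_k=y_k$ for $k\le n+2$ and $m_k=r$ otherwise. Choose the blocks among the indices $k>n+2$, with $d=\lfloor(v-n-2)/n\rfloor$.

Fix $s_1\in(0,\pi/2)$. For $0\le s\le s_1$ define a unit vector $e(s)$ by
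$$e_k(s)=\begin{cases}\sqrt{\sigma_k}\,\cos s,&k\le n+2\text{ odd},\\ \sqrt{\sigma_k}\,\sin s,&k\le n+2\text{ even},\\ 0,&k>n+2.\end{cases}$$
By eq. (2.6), $\sum_ke_k^2m_k^j$ does not depend on $s$ for $j\le n$, while
$$e(0)^{\mathsf T}\Lambda e(0)-e(s_1)^{\mathsf T}\Lambda e(s_1)=2\mathcal E_n\sin^2s_1. \tag{4.6}$$

The prior with index $s$ is the law of $\Sigma=O\Lambda O^{\mathsf T}$, where $O$ is uniform among orthogonal matrices with first row $e(s)^{\mathsf T}$. Under it, $\Sigma_{11}=e(s)^{\mathsf T}\Lambda e(s)$. The sample has Gram matrix $G$, and the vector of its first coordinates is
$$Y_s=\sum_ke_k(s)\sqrt{m_k}\,g_k.$$
The pair $(G,Y_s)$ determines the sample up to an orthogonal map fixing the first basis vector. Given this pair, the sample is uniform on its orbit, whatever the value of $s$. It therefore suffices to compare the laws of $(G,Y_0)$ and $(G,Y_{s_1})$.

Consider the Laplace transform
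$$\Phi_s(\Theta,\xi)=\mathbb E_0\exp\big(-\tfrac12\operatorname{tr}\Theta G+\xi^{\mathsf T}Y_s\big)=\prod_k\det R(m_k)^{1/2}\exp\big(\tfrac12e_k^2m_k\,\xi^{\mathsf T}R(m_k)\xi\big).$$
A dot will denote $\partial_s$. By eq. (4.4), the constancy of the moments, and $x_1=0$,
$$\partial_s\log\Phi_s=r\sum_{k=2}^{n+2}e_k\dot e_k\,x_k^{n+1}\,\xi^{\mathsf T}R(r)K^nR(m_k)\xi. \tag{4.7}$$

Tilt the standard normal law by the exponential in $\Phi_s$. The $g_k$ remain independent, and $g_k$ becomes normal with mean $e_k\sqrt{m_k}R(m_k)\xi$ and covariance $R(m_k)$. In particular each $V_j$ has mean $K$. By independence, the right side of eq. (4.7) is the tilted mean of
$$\Psi_s=\sum_{k=2}^{n+2}\frac{\dot e_k}{e_1}\sqrt{\frac r{m_k}}\;x_k^{n+1}\;g_1^{\mathsf T}\,\Pi\,g_k.$$
Hence
$$\partial_s\Phi_s=\mathbb E_0\big[\Psi_s\exp\big(-\tfrac12\operatorname{tr}\Theta G+\xi^{\mathsf T}Y_s\big)\big],$$
where $\Psi_s$ does not depend on $(\Theta,\xi)$.

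A finite signed measure with exponential moments is determined by its Laplace transform near the origin. Integrating in $s$, we conclude that for every bounded measurable $F$,
$$\mathbb E_0F(G,Y_{s_1})-\mathbb E_0F(G,Y_0)=\int_0^{s_1}\mathbb E_0[\Psi_sF(G,Y_s)]\,ds.$$
Replace $F$ by $Fw/\mathbb E_0w$. By eq. (4.3), the same identity then holds under the truncated law. Thus
$$d_{\rm TV}\le\int_0^{s_1}\mathbb E|\Psi_s|\,ds.$$

The coefficients in $\Psi_s$ are bounded, because $e_1\ge\sqrt{\sigma_1}\cos s_1$. Under the truncated law, each entry $g_{k,i}$, given all the others, is a centred normal variable restricted to a symmetric interval. Its conditional mean is zero and its conditional second moment is at most $\lambda_k/m_k\le C$. For $2\le k\le n+2$ the matrix $\Pi$ involves neither $g_1$ nor $g_k$, so
$$\mathbb E(g_1^{\mathsf T}\Pi g_k)^2=\sum_{i,j}\mathbb E\big[g_{1,i}^2\,\Pi_{ij}^2\,g_{k,j}^2\big]\le C\,\mathbb E\|\Pi\|_F^2\le CM\delta^{2n}.$$
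It follows that
$$d_{\rm TV}\le C\,(M^{n+1}/v^n)^{1/2}\to0.$$
Eqs. (4.1) and (4.6) give $\liminf\mathcal R_{\rm ent}\ge\mathcal E_n\sin^2s_1$. Now let $s_1\to\pi/2$. All the matrices used have the spectrum of $\Lambda$, which proves the last assertion. ∎

### 4.3 The mean eigenvalue

**Proposition 4.3.** *If $n\ge2$ and $M\ll v^{1-2/(n+1)}$, then $\liminf\mathcal R_{\rm tr}\ge\mathcal L_n$.*

*Proof.* Let $\ell$ attain the maximum that defines $\mathcal L_n$, so that $\max(a,r)<\ell<b$. Put $t=1/r-1/\ell$, and let $\nu_\pm$ be extremal in Proposition 2.3. Fix $\eta\in(0,1/2)$. In App. B we construct, for large $v$, a continuous and piecewise smooth path $m(s)\in I_t^v$, $0\le s\le1$, with these properties:

1. $\max_k|\dot m_k|\le C$, and at least $\eta v$ coordinates equal $r$ throughout;
2. $\sum_km_k^j$ is constant for $j\le n$, and $|\sum_km_k-\rho|\le C$;
3. $v^{-1}\sum_k[f_t(m_k(1))-f_t(m_k(0))]\to2(1-2\eta)\mathcal L_n$.

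Choose the blocks among the coordinates that stay at $r$. The prior with index $s$ is the law of $O\Lambda(s)O^{\mathsf T}$, with $O$ uniform on the orthogonal group. As before, it suffices to compare the laws of the Gram matrices $G_s=\sum_km_k(s)g_kg_k^{\mathsf T}$ at $s=0$ and $s=1$.

Let $\Phi_s(\Theta)=\mathbb E_0\exp(-\frac12\operatorname{tr}\Theta G_s)$. Property 2 gives $\sum_k\dot m_km_k^j=0$ for $j\le n-1$. So eq. (4.5) yields
$$\partial_s\log\Phi_s=-\frac12\sum_k\dot m_k\operatorname{tr}\Theta R(m_k)=\sum_kc_k\operatorname{tr}\big[K^n(R(m_k)-I)\big],\qquad c_k=\frac{\dot m_kx_k^n}{2m_k}.$$
The $c_k$ are bounded and vanish on the blocks. The right side is therefore the tilted mean of
$$\Psi_s=\operatorname{tr}(\Pi H_s),\qquad H_s=\sum_kc_k(g_kg_k^{\mathsf T}-I).$$

By uniqueness of Laplace transforms, for bounded measurable $F$ the function $s\mapsto\mathbb E_0F(G_s)$ is absolutely continuous, with derivative $\mathbb E_0[\Psi_sF(G_s)]$. Apply this to the numerator and to the denominator of eq. (4.3). Since $t$ is fixed, the function $w$ does not depend on $s$, and we obtain almost everywhere
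$$\frac d{ds}\mathbb E\,F(G_s)=\operatorname{cov}\big(F(G_s),\Psi_s\big).$$
Both sides refer to the truncated law with parameter $\Lambda(s)$. Hence $d_{\rm TV}\le\int_0^1(\operatorname{var}\Psi_s)^{1/2}ds$.

We bound this variance by eq. (2.1). Differentiation gives
$$|\nabla_{g_k}\Psi_s|\le\begin{cases}C\,\|\Pi\|\,|g_k|,&k\text{ outside the blocks},\\[2pt] \dfrac2d\,\|H_s\|\displaystyle\prod_{i\ne j}\|V_i\|\;|g_k|,&k\in B_j.\end{cases}$$
By Proposition 4.1, each of the $n+1$ factors multiplying $|g_k|$ is $O(\delta^n)$ in $L^2$. Moreover $\sum_k|g_k|^2\le CMv$ surely, since the observations lie in the ball. Therefore
$$\operatorname{var}\Psi_s\le CMv\,\delta^{2n}=CM^{n+1}/v^{n-1}\to0,$$
uniformly in $s$. Eq. (4.1) and property 3 give $\liminf\mathcal R_{\rm tr}\ge(1-2\eta)\mathcal L_n$, and $\eta$ is arbitrary. ∎

Propositions 3.2, 4.2 and 4.3 prove eqs. (1.2) and (1.3). They also settle the question of consistency.

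**Corollary 4.1.** *Fix $0<a<b$ and $0<r<b$. Each of $\mathcal R_{\rm ent}$ and $\mathcal R_{\rm tr}$ tends to zero if and only if $\liminf\log M/\log v\ge1$.*

*Proof.* If the condition holds, Proposition 3.2 applies for every $n$, and $\mathcal E_n,\mathcal L_n\to0$. Otherwise $M\le v^\gamma$ along a subsequence, for some $\gamma<1$. Propositions 4.2 and 4.3 apply along it once $n$ is large enough. ∎

## 5. The perturbative series vs. the optimal estimator

Let $\lambda^{[n]}$ be the Taylor polynomial of degree $n$ of eq. (1.1), evaluated at $\epsilon=1$ with the exact $\mu$ as input. Its $k$th component has degree at most $n$ in the variables $\mu_l-\bar\mu$, and is symmetric in those with $l\ne k$. Hence $\lambda_k^{[n]}=P(\mu_k)$ for a polynomial $P$ of degree at most $n$, whose coefficients depend on the spectrum but not on $k$.

**Proposition 5.1.** *Fix $n\ge1$, and let $\rho=rv$, $\kappa=\kappa(t_*)$ and $v\to\infty$.*

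*(i) For the spectrum used in Proposition 4.2,*
$$\liminf\ \inf_{\deg P\le n}\ \max_k|P(\mu_k)-\lambda_k|\ge\mathcal E_n.$$

*(ii) For the spectrum $(a,b,\dots,b)$,*
$$\lambda_1^{[n]}-\lambda_1\to(b-a)(1-\kappa)^n.$$

*Proof.* (i) By eq. (4.2), $\mu_k\to y_k$ for $k\le n+2$. Define weights $\sigma_k'$ from these $\mu_k$ as in Proposition 2.2, so that $\sigma'_k\to\sigma_k$ and $\sum_k\sigma'_k=2$. The sum $\sum_k(-1)^{k-1}\sigma_k'(\lambda_k-P(\mu_k))$ does not depend on $P$, and it tends to $2\mathcal E_n$.

(ii) For spectra with $\lambda_2=\dots=\lambda_v$, put
$$\theta_2=\frac1r-\frac1{\lambda_2},\qquad\theta_1=\frac1{\lambda_1}+\theta_2.$$
The density of $(X_1,D)$ at $(x,y)\in\mathbb R\times\mathbb R_+$ is proportional to
$$e^{-(\theta_1x^2+\theta_2y)/2}\,k_v(x^2+y),\qquad k_v(z)=e^{z/2r}\Big(1-\frac z{rv}\Big)_+^{(v-3)/2}.$$
Here $k_v\to1$ pointwise and $k_v(z)\le e^{3z/(2rv)}$. By dominated convergence, the map $(\theta_1,\theta_2)\mapsto(1/\mu_1,\,2/\mathbb ED)$ tends to the identity with all its derivatives, locally uniformly where $\theta_1,\theta_2>0$. The same is then true of its local inverse on a fixed neighbourhood of $(1/r,t_*)$. This point corresponds to $\lambda_1=\lambda_2=b$.

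At the spectrum $(a,b,\dots,b)$ we thus have $\mu_1\to\phi_{t_*}(a)$, $2/\mathbb ED\to t_*$ and $\bar\mu\to r$. Along the segment in eq. (1.1), $\mathbb ED=\rho-v\bar\mu$ is constant. Since $\tau_\rho$ is injective, the local inverse gives $\lambda(\epsilon)$ for small $\epsilon$. So the Taylor coefficients of $\lambda_1(\epsilon)=1/(\theta_1-\theta_2)$ converge to those of
$$f_{t_*}\big(r+\epsilon(\phi_{t_*}(a)-r)\big)=b-\frac{(b-a)\,\kappa\,\epsilon}{1+(\kappa-1)\epsilon}.$$
The sum of these coefficients through order $n$ is $a+(b-a)(1-\kappa)^n$. ∎

Part (i) is sharp, since $P_{n,t_\Sigma}$ has error at most $\mathcal E_n+o(1)$ throughout $\mathcal C_v$. The absolute error in part (ii), divided by $\mathcal E_n$, tends to
$$2(1+\sqrt\kappa)^{2n}>2\cdot4^n.$$

For an illustration, take $a=0.1$, $b=2.2$ and $r=1.5$, which are the extreme eigenvalues and the ratio $\rho/v$ in the simulation displayed in ref. [3]. As $v\to\infty$, the fourth-order series with exact input has error about $7.6\times10^{-2}$ at the spectrum $(a,b,\dots,b)$. The estimator (3.2) with $n=4$ has limiting worst-case error $\mathcal E_4\approx7.0\times10^{-5}$ when $v^{3/4}\ll M\ll v^{4/5}$, and nothing does better in that range.

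## 6. Conclusions

For bounded, well-conditioned spectra and $\rho=rv$ with $r<b$, the sample size selects a finite order of reconstruction whenever $M\le v^\gamma$ with $\gamma<1$. Between consecutive thresholds, a Chebyshev polynomial of that order is asymptotically minimax for the entries of $\Sigma$, with the exact constant. No further perturbative term, resummation or exact inversion can lower the worst-case error.

Two restrictions should be kept in mind. First, the hard instances are strongly truncated, with $\alpha$ exponentially small in $v$. If $\operatorname{tr}\Sigma\le\rho$, Corollary 2.1 shows that $S$ is already within $O(v^{-1/2})$ of $\Sigma$. Second, when $M$ is proportional to a threshold between two steps, our bounds place the risk between those steps but do not determine it.

## Appendix A. Proof of Proposition 2.3

We use two steps of Schur's algorithm, see ref. [18]. Note that $r=\phi_t(\ell)$. If $\ell\in\{a,b\}$, both measures equal the point mass at $r$ and the claim is trivial. Otherwise, in the parametrization of Proposition 2.2, the point $r$ corresponds to some $\cos\vartheta=x_0\in(-1,1)$.

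To a probability measure $\nu$ on $I_t$ associate
$$F_\nu(z)=1+2\sum_{j\ge1}z^j\int\cos j\vartheta\,d\nu,\qquad|z|<1.$$
By Herglotz's theorem, these are exactly the holomorphic functions with positive real part, real Taylor coefficients and $F(0)=1$.

Let $\mathcal S$ be the class of holomorphic functions on the disc with real coefficients and modulus at most one. Two applications of Schwarz's lemma show that the measures with mean $r$ correspond bijectively to the functions $\omega\in\mathcal S$, through
$$F_\nu=\frac{1+z\omega_0}{1-z\omega_0},\qquad\omega_0=\frac{x_0+z\omega}{1+x_0z\omega}.$$
Two such measures have equal moments up to order $n$ if and only if $F_{\nu_+}-F_{\nu_-}=O(z^{n+1})$. This is equivalent to $\omega_+-\omega_-=O(z^{n-1})$.

Write $q=q(t)$. Since $\beta(\zeta)=-q+(1-q^2)\sum_{j\ge1}q^{j-1}\zeta^j$, eq. (2.7) shows that $\int f_t\,d\nu$ is an increasing affine function of $F_\nu(q)$. It is therefore an increasing fractional linear function of $\omega(q)\in[-1,1]$, with no pole on that interval. So we can write
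$$\int f_t\,d\nu=\text{const}+\frac W2\,\chi(\omega(q)),\qquad\chi(z)=\frac{z+p}{1+pz},\quad-1<p<1,$$
where $W$ is the length of the range of $\int f_t\,d\nu$ over measures with mean $r$.

The map $\omega\mapsto\chi\circ\omega$ is a bijection of $\mathcal S$ that preserves the order of contact at the origin. Schwarz's lemma, applied to $\frac12(\chi\circ\omega_+-\chi\circ\omega_-)$, gives
$$\int f_t\,d(\nu_+-\nu_-)\le Wq^{n-1}.$$
Equality holds for $\chi\circ\omega_\pm=\pm z^{n-1}$.

Finally, $f_t$ is convex, so $W$ is the height at $r$ of the chord of $f_t$ over $I_t$ above its graph. The second divided difference of $f_t$ at $\phi_t(a),r,\phi_t(b)$ is $t(1+ta)(1+t\ell)(1+tb)$. Multiplying it by $(r-\phi_t(a))(\phi_t(b)-r)$ gives
$$W=\frac{t(\ell-a)(b-\ell)}{1+t\ell}=\frac{(\ell-r)(\ell-a)(b-\ell)}{\ell^2}.\qquad∎$$

## Appendix B. A path with constant power sums

We construct the path used in Proposition 4.3. The idea is to convert $\nu_-$ into $\nu_+$ in small portions, while a reservoir of coordinates compensates the power sums. For a related construction, see ref. [12].

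Since $r$ is interior to $I_t$, we can choose distinct interior points $z_1,\dots,z_n$ with average $r$. The Jacobian of $z\mapsto(\sum_iz_i^j)_{1\le j\le n}$ is a nonzero multiple of a Vandermonde determinant. By the inverse function theorem, there is $\gamma>0$ such that any change of these sums by at most $\gamma$ each is realized by a displacement of $z$ inside $I_t^n$. The displacement is a smooth function of the change, with bounded derivative.

For an integer $N$ to be fixed, divide the $v$ coordinates into three groups:

- a reservoir, in which each $z_i$ is repeated $d'=\lfloor\eta v/n\rfloor$ times;
- $N$ packets of $p=\lfloor(1-2\eta)v/N\rfloor$ coordinates each;
- the remaining coordinates, at least $\eta v$ in number, which are held at $r$.

Let $Q_\pm$ be the quantile functions of $\nu_\pm$. For every monotone $F$ on $I_t$,
$$\Big|\sum_{i=1}^pF\big(Q_\pm(i/p)\big)-p\int F\,d\nu_\pm\Big|\le\max F-\min F. \tag{B.1}$$
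This applies to $m^j$ and to $f_t$.

Each packet starts at $(Q_-(i/p))_{i\le p}$. One packet after another moves linearly to $(Q_+(i/p))_{i\le p}$, each in time $1/N$. By eq. (B.1) and the equality of moments, a completed packet changes each of the first $n$ power sums by at most a constant $C_0=C_0(b,n)$. The packet in motion changes them by at most $C_0p$.

The total change divided by $d'$ is thus at most
$$\frac{C_0(N+p)}{d'}\le\frac{C_0n}{\eta N}+o(1).$$
Fix $N$ so large that this is below $\gamma$ for large $v$, and move the reservoir so as to cancel the change exactly.

All velocities are bounded independently of $v$, which gives property 1. The first $n$ power sums are constant, and $\sum_km_k(0)=rv+O(N)$ by eq. (B.1), which gives property 2. At $s=1$ every packet is complete, so the reservoir is within $O(1/v)$ of its initial position. Property 3 then follows from eq. (B.1) with $F=f_t$. ∎
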